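# The probability of strong duality in nonconvex optimization with Gaussian data: a kinematic formula and a random S-lemma on convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We compute the probability that Lagrangian strong duality holds for a cone constrained problem on an arbitrary compact metric space. The objective and the constraint functions are independent copies of a continuous, finite-dimensional, centered Gaussian function of constant variance, and the right-hand side is fixed. No convexity, smoothness or constraint qualification is assumed. Up to an explicit correction, the probability equals $\Pr(J\le K)$ for two independent random integers: $K$ depends only on the class of functions, and $J$ only on the cone and the right-hand side. For a single constraint, this characterizes the classes of large Gaussian width in which strong duality is typical. Finally, we minimize a Gaussian quadratic form over the unit vectors of any closed convex cone of statistical dimension $\delta$, under $m$ homogeneous Gaussian quadratic constraints. Strong duality then holds with probability $1-O(m\delta^{-1/3})$, although the S-lemma can fail on such a cone already for $m=1$. For polyhedral cones, the order $\delta^{1/3}$ for the number of constraints is optimal.

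**Keywords** Strong duality · Nonconvex optimization · S-lemma · Kinematic formula · Copositivity

**Mathematics Subject Classification** 90C26 · 90C46 · 60D05 · 60B20

## 1 Introduction and statement of the problem

Let $C$ be a compact metric space, let $P\subseteq\mathbb R^m$ be a closed convex cone whose interior may be empty, and let $f:C\to\mathbb R$ and $g:C\to\mathbb R^m$ be continuous. We study the problem

$$\mu\doteq\inf\{f(x):\ x\in C,\ g(x)\in-P\}\tag{P}$$

and its Lagrangian dual

$$\nu\doteq\sup_{\lambda\in P^*}\ \min_{x\in C}\,[f(x)+\langle\lambda,g(x)\rangle],\tag{D}$$

where $P^*=\{\lambda:\langle\lambda,q\rangle\ge0\ \ \forall q\in P\}$. By *strong duality* we mean that (P) is feasible, $\mu=\nu$, and (D) has a solution.

Flores-Bazán, Flores-Bazán and Vera [9] characterized this property through the pointedness of a cone built from the image $(f,g)(C)$. For a single inequality, their criterion compares two extreme slopes of that image. To apply it one must know the image well enough. This is possible for two quadratic forms on a *regular* cone $\Omega$, that is, one for which $\Omega\cup(-\Omega)$ is a subspace, since the image is then convex [11]. That is the application given in [9, Sect. 5].

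Guarantees valid for all data go little further. Only very special pairs of quadratic constraints give an exact relaxation for every objective [3]. On the orthant, one constraint already produces a gap: if $C$ is the set of unit vectors of $\mathbb R^2_+$, $P=\mathbb R_+$, $f=4x_1x_2-x_1^2+x_2^2$ and $g=x_1^2-x_2^2$, then $\mu=1$, while the two endpoints of $C$ show that $\nu\le0$.

We therefore ask how often strong duality holds in a given class of nonconvex problems, and which feature of the class decides this. Fix $b\in\mathbb R^m$ and a continuous nonconstant map $\Phi:C\to\mathbb R^N$ with $|\Phi|\equiv1$. Throughout the paper,

$$f(x)=-\langle c,\Phi(x)\rangle,\qquad g(x)=A\Phi(x)-b,\tag{1.1}$$

where $c\in\mathbb R^N$ and $A\in\mathbb R^{m\times N}$ have independent standard normal entries. We denote by $p$ the probability of strong duality. The model includes orthogonally invariant Gaussian polynomials on any closed subset of a sphere, random multilinear and trigonometric problems, and problems in $\pm1$ variables.

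Our main result, Theorem 3.3, is an exact formula for $p$ in the model (1.1). When $0\in\operatorname{co}\Phi(C)$ and $b\in P$, it reads

$$p=\Pr(J\le K).\tag{1.2}$$

In general an explicit correction factor appears. The integer $K$ comes from the *unconstrained* minimization of $f$, and compares the global quadratic growth of $f$ with its curvatures at the minimizer. The integer $J$ is independent of $K$. For equalities and inequalities, it is distributed as the number of constraints violated at a fixed point.

The formula yields an S-lemma beyond regular cones. Let $\Omega$ be any closed convex cone of statistical dimension $\delta$, and let the data be Gaussian quadratic forms on the unit vectors of $\Omega$, with $b=0$. Theorem 5.1 shows that $p\ge1-O(m\delta^{-1/3})$, with a universal constant. If $\Omega$ is polyhedral and there are $m\gg\delta^{1/3}$ equalities or inequalities, then $p\to0$. In particular, the S-lemma holds on $\mathbb R^n_+$ outside a set of pairs of forms of Gaussian measure $O(n^{-1/3})$.

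The closest earlier work concerns convex programs. Amelunxen and Bürgisser [1] obtained exact probabilities for random conic programs from the conic kinematic formula, including the law of the rank of the solution of a random semidefinite program. The resulting phase transitions are studied in [2,10]. Formula (1.2) is a counterpart for the duality gap of a nonconvex problem. For particular random models of nonconvex quadratic programs on $\mathbb R^n$, exactness with probability tending to one is proved in [6,19]. Those arguments rely on the dual being a semidefinite program, whereas on the orthant the dual is a copositive program. We know of no earlier formula for $p$ on a general ground set, and of no earlier probabilistic S-lemma on general convex cones.

Section 2 collects notation and two tools. Section 3 introduces $K$ and $J$ and proves the formula. Section 4 treats a single constraint, and Section 5 treats quadratic forms on cones.

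## 2 Notation and preliminaries

For a closed convex set $E$, we write $\Pi_E$ for the metric projection and $N_E(y)$ for the normal cone at $y$. The map $\Pi_E$ is nonexpansive and is the gradient of a convex function. Hence, almost everywhere, it has a symmetric derivative with spectrum in $[0,1]$. We use the area formula, and the fact that two locally Lipschitz maps have the same derivative almost everywhere on the set where they agree [8, Chap. 3].

The standard Gaussian density on any Euclidean space is $\gamma$, and $\gamma_\Sigma$ is the centered Gaussian density with covariance $\Sigma$.

For a symmetric matrix $S$, let $e_j(S)$ be the $j$th elementary symmetric function of its eigenvalues. If these lie in $[0,1]$, define $\pi_j(S)$ by

$$\det(I-S+tS)=\sum_j\pi_j(S)\,t^j .$$

Thus $\pi_j(S)$ is the probability of exactly $j$ successes in independent trials whose success probabilities are the eigenvalues of $S$.

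For $j\ge1$ we set

$$\psi_j(x)\doteq\frac1{(j-1)!}\int_0^\infty t^{j-1}e^{-xt-t^2/2}\,dt .$$

This function is positive and decreasing. Since $1-t^2/2\le e^{-t^2/2}\le1$,

$$x^{-j}(1-j^2/x^2)\le\psi_j(x)\le x^{-j}\qquad(x>0).\tag{2.1}$$

**Lemma 2.1** *For $j\ge1$ and $x,\beta\in\mathbb R$,*

$$\int_0^1\rho^{j-1}\gamma_{1-\rho^2}(\beta-\rho x)\,d\rho=(j-1)!\,\gamma(\beta)\,\psi_j(\max\{x,\beta\})\,\psi_j(-\min\{x,\beta\}).$$

*Proof* With $\rho=e^{-t}$, the left side is the resolvent kernel, at parameter $j$, of the Ornstein–Uhlenbeck diffusion with generator $u''-xu'$. By the classical formula for one-dimensional diffusions [5, Part I, Chap. II], it equals

$$\gamma(\beta)\,u_-(\max\{x,\beta\})\,u_+(\min\{x,\beta\})/W.$$

Here $u_-$ and $u_+$ are the positive decreasing and increasing solutions of $u''-xu'=ju$, and $W$ is the constant $\gamma\,(u_+'u_--u_+u_-')$.

Integration by parts shows that we may take $u_-(x)=\psi_j(x)$ and $u_+(x)=\psi_j(-x)$. The integrals $I_k=\int_0^\infty t^ke^{-t^2/2}dt$ satisfy $I_{j-1}I_j=(j-1)!\sqrt{\pi/2}$. Evaluating $W$ at $0$ gives $W=2\gamma(0)I_{j-1}I_j/((j-1)!)^2=1/(j-1)!$. □

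We need the Kac–Rice formula [4, Chap. 6] with Lipschitz coefficients.

**Lemma 2.2** *Let $\xi$ be a standard Gaussian vector, and let $G(t)=L(t)\xi-a(t)\in\mathbb R^k$ for $t\in\mathbb R^k$, with $L$ and $a$ locally Lipschitz. Suppose that $L(t)$ is onto for every $t$ in a Borel set $B$, and let $q_t$ be the density of $G(t)$. Then*

$$\mathbb E\,\#\{t\in B:G(t)=0\}=\int_B\mathbb E\big[\,|\det G'(t)|\ \big|\ G(t)=0\big]\,q_t(0)\,dt .$$

*Proof* After partitioning $B$, we may suppose that a fixed $k\times k$ block $L_1$ of $L=(L_1,L_2)$ is invertible on $B$. Write $\xi=(\xi_1,\xi_2)$ accordingly. The zeros are the solutions of $\xi_1=h(t)$, where $h\doteq L_1^{-1}(a-L_2\xi_2)$. By the area formula, their expected number given $\xi_2$ is $\int_B\gamma(h)|\det h'|\,dt$.

At a zero we have $G'=-L_1h'$. Moreover, $\gamma(h(t))/|\det L_1(t)|$ is the conditional density of $G(t)$ at $0$ given $\xi_2$. Integrating in $\xi_2$ proves the formula. □

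## 3 The probability of strong duality: the general case

Set $X\doteq\Phi(C)$, $D\doteq\operatorname{co}X$ and $Q\doteq P^*$.

### 3.1 The index of the class and the index of the constraints

For $v\in\mathbb R^N$, let $M(v)\doteq\max_{y\in X}\langle v,y\rangle$. Let $\Gamma(v)$ be the largest $t\ge0$ for which some $y\in X$ satisfies

$$\langle v,y-y'\rangle\ge\tfrac t2|y-y'|^2\qquad\forall\,y'\in X.\tag{3.1}$$

If $\Gamma(v)>0$, this $y$ is the unique maximizer of $\langle v,\cdot\rangle$, and we call it $y(v)$.

Since $X$ lies on the unit sphere, $\frac12|y-y'|^2=\langle y,y-y'\rangle$. Hence (3.1) says that $v-ty\in N_D(y)$. With $Y_t(v)\doteq\Pi_D(v/t)$, we obtain for $t>0$

$$\{\Gamma\ge t\}=\{v:Y_t(v)\in X\},\qquad y(\cdot)=Y_t\ \text{ on this closed set.}\tag{3.2}$$

The same observation shows that, for any maximizer $y\in X$ of $\langle v,\cdot\rangle$,

$$\Gamma(v+sy)=\Gamma(v)+s,\qquad M(v+sy)=M(v)+s\qquad(s\ge-\Gamma(v)),\tag{3.3}$$

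and that $y$ remains a maximizer for $v+sy$. The quantity $M-\Gamma$ and this shift are known from the study of maxima of Gaussian fields [17,18], where global maximizers are also counted by the Kac–Rice formula.

**Lemma 3.1**

*(a) Every level set $\{\Gamma=t\}$, $t\ge0$, is Lebesgue null.*

*(b) There is a measurable field $R$ of symmetric matrices such that, for every $t>0$, $R=Y_t'$ almost everywhere on $\{\Gamma\ge t\}$. Almost everywhere, $\Gamma R$ has spectrum in $[0,1]$.*

*(c) For $t>0$, the map $z\mapsto v=z-t\,y(z)$ is a bijection of $\{\Gamma>t\}$ onto $\{\Gamma>0\}$. Almost everywhere,*

$$dv=\det(I-tR(z))\,dz,\qquad R(v)=R(z)(I-tR(z))^{-1},\qquad\gamma(z)=\gamma(v)e^{-tM(v)-t^2/2}.$$

*Proof* (a) The level sets are disjoint, so $\{\Gamma=s\}$ is null for some $s>0$. By (3.2) and (3.3), $\{\Gamma=t\}$ is its image under the Lipschitz map $I+(t-s)Y_s$.

(b) The maps $Y_s$ and $Y_t$ agree on $\{\Gamma\ge\max\{s,t\}\}$, so their derivatives agree almost everywhere there. By (a), they define $R$ almost everywhere. The spectrum of $Y_t'$ lies in $[0,1/t]$. Let $t$ increase to $\Gamma$ through rational values.

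(c) Bijectivity and the formula for $\gamma(z)$ follow from (3.3). On $\{\Gamma\ge t+s\}$, with $s>0$, the map coincides with $I-tY_{t+s}$, which is a bi-Lipschitz homeomorphism of $\mathbb R^N$. On that set, $Y_s\circ(I-tY_{t+s})=Y_{t+s}$. Apply the change of variables formula and the chain rule, and let $s\downarrow0$. □

From now on, $M,\Gamma,R$ without an argument are evaluated at the random vector $c$. Thus $-M=\min_Cf$, the number $\Gamma$ is the global quadratic growth constant of $f$, and $R$ is the sensitivity matrix of the minimizer. In smooth situations, the nonzero eigenvalues of $R$ are the reciprocals of the Hessian eigenvalues of $f$ at the minimizer, in the metric induced by $\Phi$.

Let $r_1,\dots,r_N$ be the eigenvalues of $R$, and let $U_1,\dots,U_N$ be uniform on $[0,1]$, independent of each other and of $c$. Arrange the numbers $U_i/r_i\in[0,\infty]$ as $\tau_1\le\tau_2\le\cdots$. The *index of the class* is

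$$K\doteq\#\{j:\tau_j<\Gamma\},\qquad\text{so that}\qquad\Pr(K=k\mid c)=\pi_k(\Gamma R).$$

**Lemma 3.2** *For $j\ge1$ and Borel $h\ge0$,*

$$\mathbb E[h(M-\tau_j);\,K\ge j]=\mathbb E[h(M)\,j!\,e_j(R)\,\psi_j(M)].$$

*Proof* Given $c$, the variable $\tau_j$ has on $(0,\Gamma)$ the density

$$j\,t^{j-1}\sum_{|B|=j}\ \prod_{i\in B}r_i\prod_{i\notin B}(1-tr_i)=j\,t^{j-1}\det(I-tR)\,e_j\big(R(I-tR)^{-1}\big).$$

Multiply by $h(M-t)$ and take the expectation over $\{\Gamma>t\}$. By Lemma 3.1, the result is

$$j\,t^{j-1}\,\mathbb E\big[h(M)\,e_j(R)\,e^{-tM-t^2/2}\big].$$

Now integrate over $t>0$. □

Let $Z$ be standard Gaussian in $\mathbb R^m$. The *index of the constraints* is a random integer $J$ with

$$\Pr(J=j\mid Z)=\pi_j\big(\Pi_Q'(Z-b)\big),$$

where the pair $(Z,J)$ is independent of $c$ and the $U_i$.

If $\lambda=\Pi_Q(\zeta)$, then $\Pi_Q(\zeta+t\lambda)=(1+t)\lambda$ for $t\ge0$. Hence

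$$\Pi_Q'(\zeta)\lambda=\lambda.\tag{3.4}$$

Also, $\Pi_Q'=0$ almost everywhere on $\{\Pi_Q=0\}$. So, almost surely, $J\ge1$ exactly when $\Pi_Q(Z-b)\ne0$. In that case let $e$ be the unit vector in the direction of $\Pi_Q(Z-b)$, and set $\beta\doteq-\langle b,e\rangle$. Since $e\in P^*$,

$$\beta\le\operatorname{dist}(b,P).\tag{3.5}$$

For polyhedral $P$, the index $J$ is the dimension of the face of $Q$ whose relative interior contains $\Pi_Q(Z-b)$. Thus each equality contributes $1$ to $J$, and each inequality contributes $\mathbf 1\{Z_i>b_i\}$. For $b=0$ and any $P$, the law of $J$ is given by the conic intrinsic volumes of $Q$; compare [13,20].

### 3.2 The kinematic formula

For $j\ge1$, define

$$\chi_j(x,\beta)\doteq\min\left\{1,\ \frac{\psi_j(\beta)\,\psi_j(-x)}{\psi_j(x)\,\psi_j(-\beta)}\right\}.$$

As $\psi_j$ is decreasing, $\chi_j(x,\beta)=1$ exactly when $x\ge\beta$.

**Theorem 3.3** *In the model (1.1), for every closed convex cone $P$ and every $b$,*

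$$p=\Pr(J=0)+\mathbb E\big[\chi_J(M-\tau_J,\beta);\ 1\le J\le K\big].\tag{3.6}$$

*Equivalently,*

$$p=\Pr(J=0)+\sum_{j\ge1}\mathbb E\big[j!\,e_j(R)\,\psi_j(M)\,\chi_j(M,\beta);\ J=j\big].\tag{3.7}$$

*Proof* The two right-hand sides agree by Lemma 3.2. In particular, both are at most $1$.

*Step 1: saddle points as zeros.* Since $C$ is compact, strong duality holds exactly when there is a pair $(y,\lambda)\in X\times Q$ with

$$c-A^\top\lambda\in N_D(y),\qquad Ay-b\in-P,\qquad\langle\lambda,Ay-b\rangle=0.\tag{3.8}$$

Let $\mathcal N$ be the number of such pairs. For $z\in\mathbb R^N$ and $\zeta\in\mathbb R^m$, put

$$y=\Pi_Dz,\quad v=z-y,\quad\lambda=\Pi_Q\zeta,\quad w=\zeta-\lambda,\quad s=\sqrt{1+|\lambda|^2},\quad u=\lambda/s .$$

By (3.2), the points $z\in\{\Gamma\ge1\}$ correspond bijectively to the pairs $y\in X$, $v\in N_D(y)$. By Moreau's decomposition, the points $\zeta$ correspond bijectively to the orthogonal pairs $\lambda\in Q$, $w\in-P$. Therefore $\mathcal N$ is the number of zeros in $\{\Gamma\ge1\}\times\mathbb R^m$ of

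$$G(z,\zeta)\doteq\big(c-A^\top\lambda-sv,\ \ Ay-b-w\big).$$

Lemma 2.2 applies, because $y\ne0$ on this set. By Lemma 3.1(a), the resulting integral may be restricted to $\Gamma(z)>1$.

*Step 2: the density.* The vector $c-A^\top\lambda$ has covariance $s^2I$. Conditionally on its being $sv$, Gaussian regression gives

$$\hat A\doteq A+uv^\top=\Sigma^{1/2}W,\qquad\Sigma\doteq I-uu^\top,$$

where $W$ is a standard Gaussian $m\times N$ matrix. Since $|y|=1$ and $\langle v,y\rangle=M(v)$, the density of $G(z,\zeta)$ at zero is

$$s^{-N}\gamma(v)\,\gamma_\Sigma\big(b+w+M(v)u\big).\tag{3.9}$$

Conditioning also on the second component of $G$ fixes only $Wy$.

*Step 3: the Jacobian.* Let $S=\Pi_D'(z)$ and $V=\Pi_Q'(\zeta)$. Both $v$ and $y$ belong to $N_D(y)$, so $Sv=Sy=0$. Therefore

$$G'=\begin{pmatrix}-s(I-S)&-\hat A^\top V\\ \hat AS&-(I-V)\end{pmatrix}.$$

By Lemma 3.1, almost everywhere on $\{\Gamma>1\}$ we have $\|S\|<1$ and $S(I-S)^{-1}=R(v)$. Taking a Schur complement,

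$$|\det G'|=s^N\det(I-S)\,|\det(I-V+HV)|,\qquad H\doteq s^{-1}\hat A\,R(v)\,\hat A^\top.$$

Since $R(v)y=0$, the matrix $H$ is independent of $Wy$.

Suppose that $\lambda\ne0$. By (3.4), there is an orthonormal basis in which $V=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$ with $\sigma_1=1$, and $\Sigma=\operatorname{diag}(s^{-2},1,\dots,1)$. Expanding by columns,

$$\det(I-V+HV)=\sum_{B\subseteq\{1,\dots,m\}}\ \prod_{i\in B}\sigma_i\prod_{i\notin B}(1-\sigma_i)\,\det H_{BB}.$$

All terms are nonnegative, and only sets containing $1$ contribute. For such a set with $j$ elements, the Cauchy–Binet formula gives $\mathbb E\det H_{BB}=s^{-j-2}j!\,e_j(R(v))$. Hence

$$\mathbb E\big[\,|\det G'|\ \big|\ G=0\big]=s^N\det(I-S)\sum_j\pi_j(V)\,s^{-j-2}\,j!\,e_j(R(v)).\tag{3.10}$$

This also holds almost everywhere on $\{\lambda=0\}$, where $V=0$ and $s=1$.

Multiply (3.9) by (3.10) and substitute $dv=\det(I-S)\,dz$. We obtain

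$$\mathbb E\mathcal N=\sum_{j\ge0}\mathbb E\big[j!\,e_j(R)\,\Lambda_j(M)\big],\qquad\Lambda_j(x)\doteq\int\pi_j(V)\,s^{-j-2}\,\gamma_\Sigma(b+w+xu)\,d\zeta.\tag{3.11}$$

By (3.4), $\Lambda_0=\Pr(J=0)$.

*Step 4: integration over the multiplier.* Let $j\ge1$ and $\Theta_j(d\zeta)\doteq\pi_j(V)\,d\zeta$. For $t>0$, the maps $T_t:\lambda+w\mapsto t\lambda+w$ are bi-Lipschitz and satisfy $T_tT_{t'}=T_{tt'}$. The Jacobian of $T_t$ is $\det(I-V+tV)$, so

$$\operatorname{vol}(T_tB)=\sum_{i\ge0}t^i\,\Theta_i(B)$$

for bounded Borel sets $B$. Comparing coefficients in $\operatorname{vol}(T_tT_{t'}B)$ yields $\Theta_j(T_{t'}B)=t'^j\Theta_j(B)$.

The measure $\Theta_j$ is carried by $\{\lambda\ne0\}$. Write $\lambda=re$ with $|e|=1$. By the homogeneity just proved,

$$\Theta_j=r^{j-1}dr\otimes\eta_j(de,dw)$$

for some measure $\eta_j$.

Fix $(e,w)$. Let $\beta=-\langle b,e\rangle$, and let $b'$ be the projection of $b$ onto $e^\perp$. With $\rho=r/s$ we have $r^{j-1}s^{-j-2}dr=\rho^{j-1}d\rho$. As $w\perp e$,

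$$\Lambda_j(x)=\int\gamma(b'+w)\int_0^1\rho^{j-1}\gamma_{1-\rho^2}(\beta-\rho x)\,d\rho\ \eta_j(de,dw),$$

where $\gamma(b'+w)$ is the density on $e^\perp$. By Lemma 2.1, the inner integral equals

$$(j-1)!\,\gamma(\beta)\,\psi_j(-\beta)\,\psi_j(x)\,\chi_j(x,\beta)=\psi_j(x)\,\chi_j(x,\beta)\int_0^\infty r^{j-1}\gamma(r-\beta)\,dr .$$

Now $\gamma(r-\beta)\gamma(b'+w)=\gamma(\zeta+b)$ is the density of $Z-b$. Consequently

$$\Lambda_j(x)=\psi_j(x)\,\mathbb E[\chi_j(x,\beta);\,J=j].$$

By (3.11), $\mathbb E\mathcal N$ equals the right side of (3.7).

*Step 5: there is at most one saddle point.* We have shown that $\mathbb E\mathcal N\le1$, so $\mathcal N$ is almost surely finite. Any $y$ in (3.8) maximizes $\langle c,\cdot\rangle$ over the compact convex set $\{y\in D:Ay-b\in-P\}$. Given $A$, this maximizer is unique for almost every $c$. Given $y$, the multipliers in (3.8) form a convex set, and a finite convex set has at most one point. Hence $\mathcal N\in\{0,1\}$ almost surely, and $p=\mathbb E\mathcal N$. □

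**Corollary 3.4** *In the model (1.1),*

$$0\le\Pr(J\le K)-p\le\Pr\big(M-\Gamma<\operatorname{dist}(b,P)\big).$$

*If $0\in D$ and $b\in P$, then $p=\Pr(J\le K)$.*

*Proof* On $\{1\le J\le K\}$ we have $M-\tau_J>M-\Gamma$, so the inequalities follow from (3.5) and (3.6). If $0\in D$, then $M(\cdot)\ge0$, and (3.3) gives $M-\Gamma\ge0$. □

The next result shows that a feasible instance without strong duality almost surely has a positive gap.

**Proposition 3.5** *Almost surely, if (P) is feasible then (D) has a solution.*

*Proof* Fix a coordinate $i$ and a sign $\epsilon$, and let $D'=\{y\in D:\epsilon y_i\ge N^{-1/2}\}$. These $2N$ sets cover $X$. Let $a$ be the $i$th column of $A$, and let $A'$ be $A$ with that column replaced by zero. The set

$$B=\{(b-A'y-q)/y_i:\ y\in D',\ q\in P\}$$

is independent of $a$. It is convex, being a perspective image of a convex set, so its boundary is null.

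If $D'$ contains a feasible point, then $a\in B$, and hence almost surely $a\in\operatorname{int}B$. For $\lambda\in Q\setminus\{0\}$ we then have $a+t\epsilon\lambda\in B$ for small $t>0$. This gives $y\in D'$ and $q\in P$ with $Ay-b=-q-t\epsilon y_i\lambda$. Thus $\min_C\langle\lambda,g\rangle<0$ for every nonzero $\lambda\in Q$. By compactness, the dual function tends to $-\infty$ at infinity in $Q$, so it attains its supremum. □

**Example 3.6** If $C$ is finite, then $R=0$ and $K=0$. For linear functions on the unit sphere of $\mathbb R^N$, the matrix $\Gamma R$ is an orthogonal projection and $K=N-1$.

For real quadratic forms on the sphere, $c$ is a symmetric matrix with eigenvalues $\alpha_1>\alpha_2>\cdots$. Here $\Gamma=\alpha_1-\alpha_2$, and the nonzero eigenvalues of $R$ are $1/(\alpha_1-\alpha_i)$, $i\ge2$. One trial therefore succeeds with certainty, and $K\ge1$. For Hermitian forms each of these eigenvalues is double, so $K\ge2$. These are the numbers of constraints allowed by the real and complex S-lemmas [15].

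## 4 Characterizing typical strong duality: the case of a single constraint

Let $m=1$. Define the Gaussian width of the class and an associated ratio by

$$\omega\doteq\mathbb EM,\qquad\theta\doteq\frac{\mathbb E\operatorname{tr}R}{\omega}.$$

By Gaussian integration by parts, $\omega$ is the Gaussian integral of the distributional divergence of the solution map $y(\cdot)$. The function $\operatorname{tr}R$ is the absolutely continuous part of that divergence. Thus $1-\theta$ is the share due to jumps and other singular motion of the unconstrained minimizer.

Below, $\kappa$ denotes constants that depend at most on $\varepsilon$.

**Theorem 4.1** *Consider the model (1.1) with $m=1$.*

*(a) Let $P=\mathbb R_+$, $b\ge0$ and $0\in D$. Then*

$$1-p=\Pr(Z>b)\ \mathbb E\det(I-\Gamma R).$$

*In particular, strong duality holds almost surely if and only if $\Gamma\|R\|=1$ almost surely.*

*(b) One always has $0\le\theta\le1$. Let $\omega\ge1$ and $0<\varepsilon\le1/2$. If $P=\mathbb R_+$ and $b\ge-(1-\varepsilon)\omega$, then*

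$$\big|\,1-p-(1-\theta)\Pr(Z>b)\,\big|\le\kappa/\omega .$$

*If $P=\{0\}$ and $|b|\le(1-\varepsilon)\omega$, then $|p-\theta|\le\kappa/\omega$.*

*Consequently, for fixed $b$ and any sequence of classes with $\omega\to\infty$, one has $p\to1$ for a single inequality or equality if and only if $\theta\to1$.*

*Proof* (a) Apply Corollary 3.4 with $J=\mathbf 1\{Z>b\}$ and $\Pr(K=0\mid c)=\det(I-\Gamma R)$.

(b) Let $h$ be a nonnegative polynomial. By Lemma 3.1(c),

$$\mathbb Eh(M-t)\ge\mathbb E[h(M-t);\Gamma>t]=\mathbb E\big[h(M)\det(I+tR)\,e^{-tM-t^2/2}\big].$$

Use $\det(I+tR)\ge1+t\operatorname{tr}R$, subtract $\mathbb E[h(M)e^{-tM-t^2/2}]$, and divide by $t$. As $t\downarrow0$, Fatou's lemma gives

$$\mathbb E[h(M)\operatorname{tr}R]\le\mathbb E[Mh(M)-h'(M)].$$

The choice $h=1$ shows that $\theta\le1$. Since $M(\cdot)$ is $1$-Lipschitz, Gaussian concentration bounds each central moment of $M$ by a universal constant. The choice $h(x)=1+(x-\omega)^2$ therefore yields

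$$\mathbb E\big[(1+(M-\omega)^2)\operatorname{tr}R\big]\le\kappa\omega.\tag{4.1}$$

For $P=\mathbb R_+$, formula (3.7) and Lemma 2.1 give

$$p=\Pr(Z\le b)+\mathbb E[H_b(M)\operatorname{tr}R],\qquad H_b(x)\doteq\int_0^1\gamma_{1-\rho^2}(b+\rho x)\,d\rho .$$

Here $0\le H_b\le\sqrt{\pi/8}<1$, and $H_b(x)=\Pr(Z>b)\psi_1(x)$ for $x\ge-b$. Using (2.1) when $|x-\omega|\le\varepsilon\omega$, and the bound $H_b\le1$ otherwise, we get

$$\Big|H_b(x)-\frac{\Pr(Z>b)}\omega\Big|\le\kappa\,\frac{1+(x-\omega)^2}{\omega^2}\qquad\forall\,x\in\mathbb R.$$

Together with (4.1), this proves the first estimate. For $P=\{0\}$, formula (3.7) gives $p=\mathbb E[(H_b+H_{-b})(M)\operatorname{tr}R]$, and the same bounds apply. □

## 5 An application: quadratic forms on an arbitrary convex cone

Let $\Omega\subseteq\mathbb R^n$ be a closed convex cone not contained in a line. Its *statistical dimension* [2] is $\delta=\delta(\Omega)\doteq\mathbb E|\Pi_\Omega\xi|^2$, where $\xi$ is standard Gaussian. It increases with $\Omega$, it is at least $1/2$, and $\delta(\mathbb R^n_+)=n/2$.

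Let $A_0,\dots,A_m$ be independent standard Gaussian elements of the space of symmetric matrices with the Frobenius norm. Their diagonal entries have variance $1$ and the other entries have variance $1/2$. Consider

$$\mu\doteq\inf\big\{x^\top A_0x:\ (x^\top A_ix)_{i=1}^m-b\in-P,\ \ x\in\Omega,\ |x|=1\big\}.\tag{5.1}$$

This is the model (1.1), with $C$ the set of unit vectors of $\Omega$, $\Phi(x)=xx^\top$ and $c=-A_0$. Strong duality says that $\mu$ is finite and that $A_0+\sum_i\lambda_iA_i-\mu I$ is copositive on $\Omega$ for some $\lambda\in P^*$.

**Theorem 5.1**

*(a) For each $\varepsilon\in(0,1)$ there is a constant $\kappa$, independent of $n,m,\Omega,P$ and $b$, with the following property. If $\operatorname{dist}(b,P)\le(1-\varepsilon)\sqrt{2\delta}$, then problem (5.1) satisfies*

$$1-p\le\kappa\,\frac{\mathbb EJ}{\delta^{1/3}}\le\kappa\,\frac m{\delta^{1/3}}.$$

*(b) Along any sequence of problems (5.1) in which $\Omega$ is polyhedral and $J/\delta^{1/3}\to\infty$ in probability, one has $p\to0$.*

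The range of $b$ in (a) is the natural one. The Sudakov–Fernique inequality gives $\mathbb E\max_Cx^\top A_ix\le\sqrt{2\delta}$, so a single constraint beyond that level becomes infeasible. For the orthant, this maximum was determined asymptotically in [14].

We need two lemmas. Suppose first that $\Omega$ is polyhedral. For a face $F$, let $N_F$ be the normal cone of $\Omega$ along the relative interior of $F$. Let $a(F)$ be the product of the Gaussian measure of $F$ in $\operatorname{span}F$ and that of $N_F$ in $F^\perp$. The intrinsic volumes $v_k=\sum_{\dim F=k}a(F)$ form a probability distribution with mean $\delta$ and variance at most $2\delta$ [2,13].

Almost surely, the maximizer of $x^\top cx$ on $C$ is unique up to sign and lies in the relative interior of a uniquely determined face $F_*$. Let $c_F$ be the compression of $c$ to $\operatorname{span}F$. We write $\mathbb E_k$ for expectation over the eigenvalues $\alpha_1>\dots>\alpha_k$ of a standard Gaussian symmetric $k\times k$ matrix.

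**Lemma 5.2** *Let $\Omega$ be polyhedral, and let $\alpha=(\alpha_1,\dots,\alpha_k)$ be the spectrum of $c_{F_*}$ in decreasing order. Almost surely, $M=\alpha_1$ and the nonzero eigenvalues of $R$ are*

$$r_i=\frac1{\alpha_1-\alpha_i},\qquad2\le i\le k.\tag{5.2}$$

*Moreover, for every Borel function $h\ge0$ on finite sequences,*

$$\mathbb E\,h(\alpha)\le2\sum_{k\ge1}v_k\,\mathbb E_kh.\tag{5.3}$$

*Proof* Let $x$ be a maximizer in the relative interior of a face $F$, and let $L=\operatorname{span}F$. Then $x$ is a local maximizer on the unit sphere of $L$, hence a top eigenvector of $c_F$. It also maximizes $x^\top cx-M|x|^2$ over $\Omega$. Therefore

$$x\in F,\qquad\Pi_{L^\perp}cx=cx-Mx\in N_F.\tag{5.4}$$

On $\{F_*=F\}$, the map $y(\cdot)$ agrees with the top eigenprojector of $c_F$, which is smooth outside a null set. Their derivatives agree almost everywhere there, and first-order perturbation of a simple eigenvector gives (5.2).

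Now fix a face $F$ of dimension $k\ge1$. Let $x$ be a unit top eigenvector of $c_F$, with a uniformly random sign. It is uniform on the sphere of $L$ and independent of the spectrum of $c_F$. The off-diagonal block of $c$ is independent of $c_F$. So, given $c_F$ and $x$, the vector $\Pi_{L^\perp}cx$ is an isotropic Gaussian vector in $L^\perp$.

Thus (5.4) has conditional probability $a(F)$ given the spectrum. If $F_*=F$, then (5.4) holds for at least one of the two signs. Hence

$$\mathbb E[h(\alpha);\,F_*=F]\le2\,a(F)\,\mathbb E_kh .$$

Summing over the faces proves (5.3). □

The second lemma is proved with the loop equation of random matrix theory [12], evaluated at a random point just above the spectrum.

**Lemma 5.3** *Let $0<\varepsilon\le1/2$, and let $r=(r_2,\dots,r_k)$ be given by (5.2). For all $j,k\ge1$,*

$$\mathbb E_k\Big(1-j!\,e_j(r)\,\psi_j(\alpha_1)\,\mathbf 1\{\alpha_1\ge(1-\varepsilon)\sqrt{2k}\}\Big)_+\le\kappa\,j\,k^{-1/3}.\tag{5.5}$$

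*Also, $\mathbb E_k\sum_ir_i=\mathbb E_k\alpha_1$.*

*Proof* The case $k=1$ is trivial, so let $k\ge2$. We use the standard facts that $0\le\mathbb E_k\alpha_1\le\sqrt{2k}$, that $\mathbb E_k\alpha_1/\sqrt{2k}\to1$, and that $\operatorname{Var}\alpha_1\le1$ (see [7]).

The eigenvalue density is proportional to $\prod_{i<l}(\alpha_i-\alpha_l)\,e^{-|\alpha|^2/2}$, and it vanishes on the boundary of its domain. For smooth bounded $h$ with bounded derivatives, integration by parts gives

$$\mathbb E_k\Big[\partial_ih+h\Big(\sum_{l\ne i}\frac1{\alpha_i-\alpha_l}-\alpha_i\Big)\Big]=0.\tag{5.6}$$

Taking $i=1$ and $h=1$ proves the last assertion of the lemma.

Set

$$\eta=k^{-1/6},\qquad z=\alpha_1+\eta,\qquad h_i=\frac1{z-\alpha_i},\qquad H=\sum_{i\ge2}h_i,\qquad Y=\sum_{i\ge2}r_ih_i .$$

Since $\sum r_i=H+\eta Y$, that assertion becomes

$$\mathbb E_k(z-H)=\eta\,(1+\mathbb E_kY).\tag{5.7}$$

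Next apply (5.6) with $h=h_i$ and sum over $i\ge2$. We have

$$\partial_ih_i=h_i^2,\qquad\frac{h_i-h_l}{\alpha_i-\alpha_l}=h_ih_l,\qquad\alpha_ih_i=zh_i-1 .$$

The sum is therefore $\mathbb E_k\big[\frac12\sum h_i^2+\frac12H^2-Y-zH+k-1\big]=0$. Using $\mathbb E_kz^2\le(\sqrt{2k}+\eta)^2+1$, we deduce

$$\mathbb E_k(z-H)^2\le\mathbb E_kz^2-2(k-1)+2\,\mathbb E_kY\le7k^{1/3}+2\,\mathbb E_kY.\tag{5.8}$$

Put $q=k^{-1/3}\mathbb E_kY$. Jensen's inequality, (5.7) and (5.8) give $q^2\le7+2q$, so $q<4$. Hence

$$\mathbb E_kY\le4k^{1/3},\qquad\mathbb E_k(z-H)^2\le15k^{1/3}.\tag{5.9}$$

Let $B$ be the event that $\alpha_1\ge(1-\varepsilon)\sqrt{2k}$ and $|z-H|\le z/2$. On $B$ we have $z\ge\sqrt{k/2}$ and $H\ge z/2$. By Chebyshev's inequality and (5.9), $\Pr(B^c)\le\kappa k^{-2/3}$.

Expand $H^j$ and bound the terms with a repeated index. Since $r_i\ge h_i$ and $\sum h_i^2\le Y$, this gives

$$j!\,e_j(r)\ge j!\,e_j(h)\ge H^j\,(1-j^2Y/H^2).$$

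Combine this with $\psi_j(\alpha_1)\ge\psi_j(z)$, with (2.1), and with Bernoulli's inequality for $(H/z)^j$. On $B$ we obtain

$$1-j!\,e_j(r)\,\psi_j(\alpha_1)\le\frac{j\,|z-H|}z+\frac{j^2Y}{H^2}+\frac{j^2}{z^2}.$$

By (5.9), the left side of (5.5) is at most $\kappa(jk^{-1/3}+j^2k^{-2/3})$. It is also at most $1$, and these two bounds imply (5.5). □

*Proof of Theorem 5.1* (a) Suppose first that $\Omega$ is polyhedral, and write $d=\operatorname{dist}(b,P)$. By (3.5) and (3.7),

$$1-p\le\sum_{j\ge1}\Pr(J=j)\ \mathbb E\big(1-j!\,e_j(R)\,\psi_j(M)\,\mathbf 1\{M\ge d\}\big)_+ .$$

Apply Lemma 5.2 to each expectation, and split the sum over $k$ in two.

The indices $k<(1-\varepsilon/2)^2\delta$ have total weight $\sum v_k\le\kappa/\delta$, by Chebyshev's inequality. For the remaining indices, $k\ge\delta/4$ and $d\le(1-\varepsilon/2)\sqrt{2k}$. Lemma 5.3, with $\varepsilon/2$ in place of $\varepsilon$, then bounds the corresponding $\mathbb E_k$ by $\kappa j\delta^{-1/3}$. Summing over $j$ gives (a).

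For general $\Omega$, choose decreasing polyhedral cones $\Omega_l$ with intersection $\Omega$. Since $\delta(\Omega_l)\ge\delta$, strong duality holds on each $\Omega_l$ with probability at least $1-\kappa\delta^{-1/3}\mathbb EJ$. With at least this probability, it holds for infinitely many $l$.

On that event, a subsequence of the corresponding solutions $x_l$ converges to a feasible point $x$ of (5.1). Their values satisfy $f(x_l)=\mu_l=\nu_l\le\nu$, because $\Omega\subseteq\Omega_l$. Hence $\mu\le f(x)\le\nu$. Proposition 3.5 supplies a dual solution almost surely.

(b) Let $k=\dim F_*$. If $k=1$, then $K=0$. Otherwise Lemma 3.1(b) and (5.2) give $\Gamma\le\alpha_1-\alpha_2$, so

$$\mathbb E[K\mid c]=\Gamma\operatorname{tr}R\le(\alpha_1-\alpha_2)\sum_ir_i .$$

By Markov's inequality and (5.3), for $t>0$,

$$\Pr(K\ge t\delta^{1/3})\le2\sum_{k\ge2}v_k\,\mathbb E_k\min\Big\{1,\frac{(\alpha_1-\alpha_2)\sum_ir_i}{t\,\delta^{1/3}}\Big\}.\tag{5.10}$$

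Under $\mathbb E_k$, the variable $k^{1/6}(\alpha_1-\alpha_2)$ converges in law as $k\to\infty$ [16, Theorem 1.1]. By Lemma 5.3, $k^{-1/2}\sum_ir_i$ has mean at most $\sqrt2$. So the family $k^{-1/3}(\alpha_1-\alpha_2)\sum_ir_i$, $k\ge2$, is tight. Also, $k/\delta$ has mean $1$ under $(v_k)$.

The right side of (5.10) therefore tends to $0$ as $t\to\infty$, uniformly over polyhedral cones. Since $p\le\Pr(J\le K)$, assertion (b) follows. □

When $b=0$, the index $J$ has mean $\delta(P^*)$ and variance at most $2\delta(P^*)$ [13]. Theorem 5.1 then says that

$$\frac{\delta(P^*)^3}{\delta(\Omega)}\to0\ \Longrightarrow\ p\to1,\qquad\quad\frac{\delta(P^*)^3}{\delta(\Omega)}\to\infty\ \text{ with $\Omega$ polyhedral}\ \Longrightarrow\ p\to0.$$

Here $\delta(P^*)=m$ for $m$ equalities, and $\delta(P^*)=m/2$ for $m$ inequalities.

For inequalities, the failure just above the threshold is a true duality gap. Let $\Omega$ be polyhedral, $b=0$, $m\to\infty$ and $m\log m=o(\delta)$. Let $x$ minimize $h=m^{-1/2}\sum_ig_i$ on $C$. By Lemma 5.2, $h(x)\le-\sqrt\delta$ with probability tending to one. Given $h$, each $g_i(x)-m^{-1/2}h(x)$ is a centered Gaussian variable of variance less than $1$. So $x$ is strictly feasible with probability tending to one, and Proposition 3.5 applies.

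We close with the counterpart of [9, Theorem 5.1] for cones that need not be regular.

**Corollary 5.4** *There is a universal constant $\kappa$ such that, for every closed convex cone $\Omega$ not contained in a line, the Gaussian pair $(A_0,A_1)$ has both of the following properties with probability at least $1-\kappa\,\delta(\Omega)^{-1/3}$.*

*(a) For every $t\in\mathbb R$, the implication*

$$x\in\Omega,\quad x^\top A_1x\le0\ \Longrightarrow\ x^\top A_0x\ge t|x|^2$$

*holds if and only if $A_0+\lambda A_1-tI$ is copositive on $\Omega$ for some $\lambda\ge0$.*

*(b) A feasible point $\bar x$ solves (5.1) with $m=1$, $P=\mathbb R_+$ and $b=0$ if and only if there is $\lambda\ge0$ such that $\lambda\,\bar x^\top A_1\bar x=0$ and $A_0+\lambda A_1-(\bar x^\top A_0\bar x)I$ is copositive on $\Omega$.*

*Proof* By Theorem 5.1(a), with the stated probability $\mu$ is finite and $A_0+\lambda A_1-\mu I$ is copositive on $\Omega$ for some $\lambda\ge0$. The implication in (a) means that $t\le\mu$, so this $\lambda$ serves for all such $t$. If $\bar x$ is a solution, evaluating the copositive form at $\bar x$ gives $\lambda\bar x^\top A_1\bar x\ge0$, and feasibility turns this into an equality. Both converse statements follow from weak duality. □

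## References

1. Amelunxen, D., Bürgisser, P.: Intrinsic volumes of symmetric cones and applications in convex programming. Math. Program. **149**, 105–130 (2015)
2. Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A.: Living on the edge: phase transitions in convex programs with random data. Inf. Inference **3**, 224–294 (2014)
3. Argue, C.J., Kılınç-Karzan, F., Wang, A.L.: Necessary and sufficient conditions for rank-one-generated cones. Math. Oper. Res. **48**, 100–126 (2023)
4. Azaïs, J.-M., Wschebor, M.: Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken (2009)
5. Borodin, A.N., Salminen, P.: Handbook of Brownian Motion: Facts and Formulae, 2nd edn. Birkhäuser, Basel (2002)
6. Burer, S., Ye, Y.: Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. Math. Program. **181**, 1–17 (2020)
7. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
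8. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
9. Flores-Bazán, F., Flores-Bazán, F., Vera, C.: A complete characterization of strong duality in nonconvex optimization with a single constraint. J. Glob. Optim. **53**, 185–201 (2012)
10. Han, Q., Ren, H.: Gaussian random projections of convex cones: approximate kinematic formulae and applications. arXiv:2212.05545 (2022)
11. Jeyakumar, V., Lee, G.M., Li, G.Y.: Alternative theorems for quadratic inequality systems and global quadratic optimization. SIAM J. Optim. **20**, 983–1001 (2009)
12. Johansson, K.: On fluctuations of eigenvalues of random Hermitian matrices. Duke Math. J. **91**, 151–204 (1998)
13. McCoy, M.B., Tropp, J.A.: From Steiner formulas for cones to concentration of intrinsic volumes. Discrete Comput. Geom. **51**, 926–963 (2014)
14. Montanari, A., Richard, E.: Non-negative principal component analysis: message passing algorithms and sharp asymptotics. IEEE Trans. Inf. Theory **62**, 1458–1484 (2016)
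15. Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. **49**, 371–418 (2007)
16. Ramírez, J.A., Rider, B., Virág, B.: Beta ensembles, stochastic Airy spectrum, and a diffusion. J. Am. Math. Soc. **24**, 919–944 (2011)
17. Taylor, J.E., Loftus, J.R., Tibshirani, R.J.: Inference in adaptive regression via the Kac–Rice formula. Ann. Stat. **44**, 743–770 (2016)
18. Taylor, J.E., Takemura, A., Adler, R.J.: Validity of the expected Euler characteristic heuristic. Ann. Probab. **33**, 1362–1396 (2005)
19. Wang, A.L., Kılınç-Karzan, F.: A geometric view of SDP exactness in QCQPs and its applications. arXiv:2011.07155 (2020)
20. Zähle, M.: Integral and current representation of Federer's curvature measures. Arch. Math. **46**, 557–567 (1986)
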